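\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\QC}{\operatorname{QC}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The exact query complexity of HODLR matrix recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

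\begin{document}
\maketitle

\begin{abstract}
Exactly how many matrix-vector products does it take to recover a hierarchical
off-diagonal low-rank (HODLR) matrix? For size $N$ and off-diagonal rank $k$, the
best known algorithms use about $4k\log_2(N/k)$, and the known lower bound is
$\Omega(k\log(N/k))$. We show that for the standard partition with leaves of size
$k$ or $2k$ and $N\ge 8k$, the answer is $2k\log_2(N/k)+k$. For symmetric matrices
it is $k\log_2(N/k)+k$. More generally, for every cluster tree we find all pairs
$(m,n)$ such that $m$ products with the matrix and $n$ with its transpose suffice.
The optimal algorithm is nonadaptive and recovers each HODLR matrix with
probability~1. We also determine the leading constant for strongly admissible
hierarchical matrices, and we prove an error bound for inexact data.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\R^{N\times N}$ belong to a known family of matrices, and assume that we
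can observe it only through the maps $x\mapsto Ax$ and $y\mapsto A^\top y$. Each
evaluation may require a simulation or an experiment. What is the smallest number
of evaluations that determines $A$? Halikias and Townsend~\cite{HT} study this
question for many families. We use their notion of query complexity, with the
role of randomness made explicit.

\begin{definition}\label{def:qc}
A pair $(m,n)$ of nonnegative integers is \emph{sufficient} for
$\mathcal A\subset\R^{N\times N}$ if some algorithm that uses at most $m$ products
with $A$ and at most $n$ products with $A^\top$ returns each $A\in\mathcal A$ with
probability~1. The query complexity $\QC(\mathcal A)$ is the least value of $m+n$
over all sufficient pairs.
\end{definition}

Algorithms work in exact arithmetic and may be adaptive. Each query, and the
output, is a Borel function of a random seed and the earlier answers. Randomness
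is essential for the families considered here. If fewer than $N$ fixed queries all
return zero, then $A$ may be $0$, or it may be $vv^\top$ with $v$ orthogonal to
every input.

Our subject is the family $\cH$ of rank-$k$ HODLR matrices and its symmetric
subfamily $\cH^{\rm sym}$. In the standard, \emph{dyadic} case, $N=2^Lb$ with
$b\ge k$ and $L\ge1$. The matrix is split into four equal blocks, the two
off-diagonal blocks have rank at most $k$, and the diagonal blocks are split in
the same way until they have size $b\times b$.

The main result of~\cite{HT} recovers such a matrix from $(10k+4p)\log_2N$
products, or $(6k+2p)\log_2 N$ if it is symmetric, where $p$ is an oversampling
parameter. The smallest count we know of comes from the peeling algorithm of Lin,
Lu, and Ying~\cite{LLY} and Martinsson~\cite{Mar}. Run without oversampling, it
uses $4kL+b$ products~\cite[\S2.2]{Chen}, and symmetry reduces this to $2kL+b$.
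Chen et al.~\cite[Thm.~1.2]{Chen} prove that $\Omega(k\log(N/k))$ products are
necessary. The order of growth is therefore known, but to our knowledge even the
leading constant has been open. We halve the best leading constants and determine
the query complexity exactly.

\begin{theorem}\label{thm:main}
In the dyadic case,
\[
\QC(\cH)=\min\Big\{N,\ \min_{1\le j\le L}\big[(2j+1)k+N/2^j\big]\Big\},
\qquad \QC(\cH^{\rm sym})=kL+b .
\]
In particular, if $b\in\{k,2k\}$ and $N\ge 8k$, then
\[
\QC(\cH)=2k\log_2(N/k)+k,\qquad \QC(\cH^{\rm sym})=k\log_2(N/k)+k .
\]
These counts are attained by nonadaptive algorithms. For any pair $(m,n)$ with a
smaller sum, every algorithm has success probability $0$ on some matrix in the
family.
\end{theorem}

Theorem~\ref{thm:main} follows from a characterization that holds for every
cluster tree, with any branching and any leaf sizes (Theorem~\ref{thm:tree}). A
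pair $(m,n)$ is sufficient if and only if the HODLR format leaves no
$(n+1)\times(m+1)$ submatrix unconstrained. This gives the whole trade-off between
products with $A$ and with $A^\top$. For HODLR matrices, it answers the question
at the end of~\cite{HT} of when the transpose is needed (see
also~\cite{HHT}).

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
Family & Bound in \cite{HT} & Best earlier count & Query complexity\\ \hline
HODLR & $(10k+4p)\log_2N$ & $4kL+2k$ & $2kL+3k$\\
symmetric HODLR & $(6k+2p)\log_2N$ & $2kL+2k$ & $kL+2k$\\
strongly admissible & -- & $2\cdot 6^dkL+\mathcal O_d(k)$ &
$2(6^d-3^d)kL+\mathcal O_d(k)$\\ \hline
\end{tabular}
\caption{Numbers of products for $L\ge2$ levels and leaves of size $2k$. The
earlier counts are those of peeling~\cite{LLY,Mar,Chen} and of graph
coloring~\cite{LMcol} without oversampling. The last row is in dimension $d$.}
\end{table}

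Section~\ref{sec:basic} collects the tools for the upper and lower bounds.
Section~\ref{sec:hodlr} treats HODLR recovery, first on the dyadic tree and then
on all trees. Section~\ref{sec:strong} turns to strong admissibility, and
Section~\ref{sec:robust} to matrices and products that are only approximately of
the assumed form.

\section{Basic facts about recovery from matrix-vector products}\label{sec:basic}

A Gaussian matrix is one with independent standard normal entries. We write $\col$
and $\row$ for column and row spaces and $\dagger$ for the pseudoinverse. For an
index set $\sigma$, we identify $\R^\sigma$ with the vectors in $\R^N$ supported
on $\sigma$.

\subsection{Recovering a low-rank block}

We use the well-known exactness of the generalized Nystr\"om
formula~\cite{CW,Nak}.

\begin{lemma}\label{lem:nys}
Let $B$ be a fixed matrix of rank at most $k$, and let $G$ and $H$ be Gaussian
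matrices with $k$ columns. With probability~1,
$B=(BG)(H^\top BG)^\dagger(H^\top B)$.
\end{lemma}

\begin{proof}
Assume $B\neq0$ and write $B=UV^\top$, where $U$ and $V$ have full column rank.
Almost surely $H^\top U$ has full column rank and $V^\top G$ has full row rank.
Then $(H^\top BG)^\dagger=(V^\top G)^\dagger(H^\top U)^\dagger$, and the formula
follows.
\end{proof}

\subsection{Lower bounds for adaptive algorithms}

The parameter-counting bound in~\cite[\S2]{HT} is restricted to linear families.
The next lemma works with tangent spaces instead, and it accounts for adaptivity
and randomness. Call a finite nonempty set $\cB\subset\mathbb Z_{\ge0}^2$ a
\emph{budget} if it is closed under decreasing either coordinate.

\begin{lemma}\label{lem:tangent}
Let $\cB$ be a budget and $\cM$ a real-analytic submanifold of $\R^{N\times N}$.
Suppose that for all $A\in\cM$, $(m,n)\in\cB$, $X\in\R^{N\times m}$, and
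$Y\in\R^{N\times n}$, the tangent space $T_A\cM$ contains a matrix $E\ne0$ with
$EX=0$ and $E^\top Y=0$. Then an algorithm whose pair of query counts always lies
in $\cB$ has success probability $0$ for almost every $A\in\cM$.
\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to fix the seed and show that the Borel set of
correctly recovered matrices is null in $\cM$. We induct on the largest value of
$m+n$ in $\cB$. If the algorithm makes no query, then it is correct on at most one
matrix. This is a null set, since the hypothesis for $(0,0)$ gives $\dim\cM>0$.

Otherwise, suppose that the first query is $f(A)=Ax$, where $x$ is fixed. A query
to $A^\top$ is handled in the same way. By analyticity, on each connected
component of $\cM$ the differential of $f$ attains its maximal rank outside a
closed null set. By the constant rank theorem, the rest of $\cM$ is covered by
countably many analytic charts in which the level sets of $f$ are parallel
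coordinate slices. A slice $\cM'$ has tangent spaces
\[
T_A\cM'=\{E\in T_A\cM: Ex=0\},
\]
so it satisfies the hypothesis with $\cB'=\{(m,n):(m+1,n)\in\cB\}$. On $\cM'$ the
first answer is constant, and the rest of the computation is an algorithm with
budget $\cB'$. By induction, the recovered matrices form a null set in every
slice. Fubini's theorem in each chart completes the proof.
\end{proof}

We say that an algorithm \emph{fails} on a family if its success probability is
$0$ on some member.

\begin{corollary}\label{cor:lower}
Let $R,C\subset\{1,\dots,N\}$.
\begin{enumerate}
\item[(a)] If $\mathcal A$ contains all matrices supported on $R\times C$, then
every algorithm with at most $m<|C|$ products with $A$ and at most $n<|R|$
products with $A^\top$ fails.
\item[(b)] If $\mathcal A$ contains all symmetric matrices supported on
$R\times R$, then every algorithm with fewer than $|R|$ products in total fails.
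\item[(c)] If $\mathcal A$ contains an analytic manifold of dimension $D$, then
every algorithm with fewer than $D/N$ products in total fails.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:tangent}. In (a), take $E=uv^\top$ with nonzero $u\in\R^R$
and $v\in\R^C$ such that $Y^\top u=0$ and $X^\top v=0$. In (b), take $E=vv^\top$
with $v\in\R^R$ nonzero and orthogonal to all inputs, as in the argument for
symmetric matrices in~\cite{HT}. In (c), the conditions on $E$ amount to
$N(m+n)<D$ linear equations.
\end{proof}

\section{HODLR recovery}\label{sec:hodlr}

A \emph{cluster tree} is a rooted tree of nonempty index sets, called clusters.
The root is $\{1,\dots,N\}$, and every cluster that is not a leaf is the disjoint
union of its two or more children. For a given tree and $k\ge1$, let
\[
\cH=\{A\in\R^{N\times N}:\ \operatorname{rank}A(\alpha,\beta)\le k
\text{ for all distinct siblings }\alpha,\beta\}.
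\]
The dyadic case is the complete binary tree of depth $L$ with leaves of size $b$.
For a matrix $G$ with $N$ rows, we abbreviate $G(\sigma,:)$ to $G_\sigma$.

\subsection{Existing approaches}

Peeling works from the root down. At each depth it draws one random input
supported on the left children and another supported on the right children, and it
does the same for $A^\top$. This costs $4k$ products per level. The method
of~\cite{HT} replaces the subtraction of known blocks by projections and makes
further passes for the blocks that these projections annihilate. Later work on
peeling controls the approximation error~\cite{Chen} and chooses the ranks
adaptively~\cite{BAC}, again with new random inputs at every level.

We cut all inputs out of a single Gaussian matrix $G$. The left-child and
right-child inputs then add up to $G$ at every depth, so once $AG$ is known, only
one of them has to be queried. Related forms of reuse appear elsewhere. Levitt and
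Martinsson~\cite{LMhbs} use one dense sketch for all levels of a matrix with nested
bases. Tagging~\cite{Tag} takes linear combinations of scaled copies of Gaussian
blocks in a flat format. Hierarchical probing~\cite{SLO} reuses vectors across
nested colorings in trace estimation. Our lower bound looks for a dense sparsity
pattern inside the family, as Musco and Ramesh~\cite{MR} do for sparse matrices,
where they determine the query complexity within a factor of~2.

\subsection{Recovery on the dyadic tree}\label{sec:dyadic}

Let $\Pi_\ell$ be the diagonal projector onto the indices that lie in a left child
at depth $\ell$. For a cluster $\beta$ at that depth, let $\Pi^\beta$ be whichever
of $\Pi_\ell$ and $I-\Pi_\ell$ retains $\beta$.

\begin{algo}\label{alg}
Choose a stopping depth $1\le j\le L$ and set $s=N/2^j$.
\begin{enumerate}
\item Draw an $N\times s$ Gaussian matrix $\Omega=[G\ \ F]$, where $G$ has $k$
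columns. Query $AX$ and $A^\top Y$ with
\[
Y=[\,G\ \ \Pi_1G\ \ \cdots\ \ \Pi_jG\,],\qquad X=[\,Y\ \ F\,].
\]
Obtain $A(I-\Pi_\ell)G$ and $A^\top(I-\Pi_\ell)G$ by subtraction.
\item For $\ell=1,\dots,j$, let $\widehat A$ hold the blocks found at depths less
than $\ell$, with zeros elsewhere. For each ordered pair of siblings
$\alpha,\beta$ at depth $\ell$, form
\begin{equation}\label{eq:samples}
P=\big[(A-\widehat A)\Pi^\beta G\big]_\alpha,\qquad
W=\big[(A-\widehat A)^\top\Pi^\alpha G\big]_\beta,
\end{equation}
and take $P(G_\alpha^\top P)^\dagger W^\top$ as the $(\alpha,\beta)$ block.
\item Let $\widehat A$ hold all blocks found in step 2. For each $\tau$ at depth
$j$, take $[(A-\widehat A)\Omega]_\tau\,\Omega_\tau^{-1}$ as the $(\tau,\tau)$
block.
\end{enumerate}
\end{algo}

The algorithm uses $kj+N/2^j$ products with $A$ and $k(j+1)$ with $A^\top$. If $A$
is symmetric, then $A^\top Y$ is part of $AX$, so $j=L$ gives $kL+b$ products in
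total.

To see that it is correct, fix $A\in\cH$. Almost surely every $\Omega_\tau$ is
invertible, and the formula of Lemma~\ref{lem:nys} holds for each of the finitely
many blocks $A(\alpha,\beta)$ with test matrices $G_\beta$ and $G_\alpha$. This
event involves only the true blocks, so no independence between levels is needed.
If the depths less than $\ell$ have been recovered, then $A-\widehat A$ is block
diagonal with respect to the clusters at depth $\ell-1$. Hence
$P=A(\alpha,\beta)G_\beta$ and $W^\top=G_\alpha^\top A(\alpha,\beta)$, and depth
$\ell$ is recovered as well. In step~3 we have
$[(A-\widehat A)\Omega]_\tau=A(\tau,\tau)\Omega_\tau$. Rank-deficient blocks and
blocks with correlated bases need no special treatment.

\begin{example}
Let $A$ be symmetric with $N=8$, $k=1$, and $b=2$. The four inputs are the rows of
\[
X^\top=\begin{bmatrix}
g_1&g_2&g_3&g_4&g_5&g_6&g_7&g_8\\
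g_1&g_2&g_3&g_4&0&0&0&0\\
g_1&g_2&0&0&g_5&g_6&0&0\\
f_1&f_2&f_3&f_4&f_5&f_6&f_7&f_8
\end{bmatrix}.
\]
Every symmetric matrix supported on $\{1,2,3,5\}^2$ is rank-1 HODLR, so three
products are not enough by Corollary~\ref{cor:lower}(b).
\end{example}

\subsection{General HODLR recovery}\label{sec:general}

Now take any cluster tree. Call a rectangle $R\times C$ \emph{free} if every matrix
supported on it belongs to $\cH$. Define
\[
\kappa(\tau)=\min\{k,|\tau|\},\qquad
c(\tau)=\sum_{\alpha\text{ child of }\tau}\kappa(\alpha).
\]
The \emph{side clusters} of $\tau$ are the siblings of $\tau$ and the siblings of
its ancestors. They partition the complement of $\tau$. Let $w(\tau)$ be the sum of
$\kappa$ over the side clusters of $\tau$. Then $w$ vanishes at the root, and
\begin{equation}\label{eq:w}
w(\alpha)+\kappa(\alpha)=w(\tau)+c(\tau)\qquad\text{for every child $\alpha$ of }\tau .
\end{equation}

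Let $G$ be an $N\times k$ Gaussian matrix, so that almost surely
$\dim\col(G_\tau)=\kappa(\tau)$ for all $\tau$. We build the span of the inputs
from the bottom up with the following lemma.

\begin{lemma}\label{lem:glue}
Let $q$ be an integer and $\tau$ a cluster that is not a leaf. Suppose that for
each child $\alpha$ of $\tau$ we have a subspace with
$\col(G_\alpha)\subset\cX_\alpha\subset\R^\alpha$ and
$\dim\cX_\alpha\le q-w(\alpha)$. Then there is a subspace
$\cX_\tau\subset\R^\tau$ with $\dim\cX_\tau\le q-w(\tau)$ such that
\begin{enumerate}
\item[(a)] $\cX_\tau$ contains every $\col(G_\alpha)$, extended by zero, and hence
contains $\col(G_\tau)$;
\item[(b)] the restrictions to $\alpha$ of the vectors in $\cX_\tau$ form exactly
$\cX_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:w}, the number $t=q-w(\alpha)-\kappa(\alpha)=q-w(\tau)-c(\tau)$ is
the same for all children. Choose $Z_\alpha$ with $t$ columns, some possibly zero,
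such that $\cX_\alpha=\col(G_\alpha)+\col(Z_\alpha)$. Stack the $Z_\alpha$ into a
matrix $Z$ with rows indexed by $\tau$, and put
$\cX_\tau=\col(Z)+\bigoplus_\alpha\col(G_\alpha)$. This space has dimension at
most $t+c(\tau)=q-w(\tau)$, and it satisfies (a) and (b).
\end{proof}

\begin{theorem}\label{thm:tree}
For every cluster tree, every $k\ge 1$, and all $m,n\ge0$, the following are
equivalent.
\begin{enumerate}
\item[(i)] Some algorithm with at most $m$ products with $A$ and $n$ with $A^\top$
recovers each $A\in\cH$ with positive probability.
\item[(ii)] There is no free rectangle $R\times C$ with $|R|>n$ and $|C|>m$.
\item[(iii)] For each cluster $\tau$, either $\max\{m,n\}\ge w(\tau)+|\tau|$, or
$\tau$ is not a leaf and $\min\{m,n\}\ge w(\tau)+c(\tau)$.
\item[(iv)] Some nonadaptive algorithm with at most $m$ products with $A$ and $n$
with $A^\top$ recovers each $A\in\cH$ with probability~1.
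\end{enumerate}
Moreover, $\QC(\cH^{\rm sym})=\max_{\lambda\text{ leaf}}\,(w(\lambda)+|\lambda|)$.
This count is attained nonadaptively, and every algorithm with fewer products
fails on $\cH^{\rm sym}$.
\end{theorem}

\begin{proof}
Since $\cH$ is closed under transposition, we may assume $m\ge n$. Clearly (iv)
implies (i), and (i) implies (ii) by Corollary~\ref{cor:lower}(a).

\medskip\noindent\textbf{(ii) implies (iii).}
Suppose that (iii) is violated at $\tau$. Select $\kappa(\beta)$ indices from each
side cluster $\beta$ of $\tau$, and call their union $S$, so that $|S|=w(\tau)$.
Set $C=S\cup\tau$. If $\tau$ is a leaf, set $R=C$. Otherwise, let $R$ consist of
$S$ and $\kappa(\alpha)$ indices from each child $\alpha$ of $\tau$. In both cases
$|C|>m$ and $|R|>n$.

Let $A$ be supported on $R\times C$, and let $\alpha,\beta$ be distinct siblings.
If $\alpha$ is $\tau$ or an ancestor of $\tau$, then $\beta$ is a side cluster, and
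$A(\alpha,\beta)$ has at most $k$ nonzero columns. Any other $\alpha$ is contained
in a side cluster or in a child of $\tau$, and then $A(\alpha,\beta)$ has at most
$k$ nonzero rows. Thus $R\times C$ is free, contrary to (ii).

\medskip\noindent\textbf{(iii) implies (iv).}
If $m\ge N$, read off the columns of $A$. Otherwise, call $\tau$ \emph{terminal} if
$m\ge w(\tau)+|\tau|$ and no ancestor of $\tau$ satisfies this inequality. Every
leaf satisfies the inequality by (iii), so the terminal clusters partition the
index set. Call their proper ancestors \emph{active}. The root is active, and each
child of an active cluster is active or terminal. By (iii) and \eqref{eq:w}, each
child $\alpha$ of an active cluster satisfies $\kappa(\alpha)\le n-w(\alpha)$.

For terminal $\tau$, put $\cX_\tau=\R^\tau$ and $\cY_\tau=\col(G_\tau)$. These have
dimension at most $m-w(\tau)$ and $n-w(\tau)$, respectively. Define $\cX_\tau$ and
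$\cY_\tau$ for active $\tau$ by Lemma~\ref{lem:glue}, with $q=m$ and $q=n$. At the
root, apply $A$ to a basis of $\cX$ and $A^\top$ to a basis of $\cY$. These are at
most $m$ and $n$ inputs, and they do not depend on $A$.

We decode from the root down. On reaching $\tau$, we know $A(\tau,\tau)$ on
$\cX_\tau$ and $A(\tau,\tau)^\top$ on $\cY_\tau$. If $\tau$ is terminal, this is
all of $A(\tau,\tau)$. If $\tau$ is active, property (a) supplies
$A(\alpha,\beta)G_\beta$ and $G_\alpha^\top A(\alpha,\beta)$ for all distinct
children $\alpha,\beta$. Lemma~\ref{lem:nys} then gives $A(\alpha,\beta)$, outside
a null event that depends only on this block and $G$. By property (b), any vector
in $\cX_\alpha$ is the restriction $x_\alpha$ of some $x\in\cX_\tau$, and
\[
A(\alpha,\alpha)x_\alpha=\big[A(\tau,\tau)x\big]_\alpha
-\sum_{\beta\ne\alpha}A(\alpha,\beta)x_\beta .
\]
So we know $A(\alpha,\alpha)$ on $\cX_\alpha$. In the same way we know its
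transpose on $\cY_\alpha$, and the recursion continues.

\medskip\noindent\textbf{Symmetric matrices.}
Let $q=\max_\lambda(w(\lambda)+|\lambda|)$. The free rectangle constructed above for
a maximizing leaf has $R=C$ and $|R|=q$, so Corollary~\ref{cor:lower}(b) gives the
lower bound. Since $c(\tau)\ge\kappa(\tau)$ at every nonleaf cluster, \eqref{eq:w}
shows that $w+\kappa$ never decreases from a parent to a child. It is therefore at
most $q$ everywhere, and $(q,q)$ satisfies (iii). Run the algorithm above with
$m=q$, using $\cX_\tau$ in place of $\cY_\tau$. As $A^\top=A$, the $q$ products with
$A$ are all that it needs.
\end{proof}

\subsection{The exact counts for the dyadic tree}

Write $\mu(\ell)=k\ell+N/2^\ell$. This is nonincreasing on $0\le\ell\le L$ because
$b\ge k$.

\begin{corollary}\label{cor:trade}
In the dyadic case, a pair with $m\ge n$ is sufficient for $\cH$ if and only if
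\[
m\ge kj+N/2^j,\qquad\text{where }
j=\min\big\{L,\ \max\{0,\lfloor n/k\rfloor-1\}\big\}.
\]
\end{corollary}

\begin{proof}
A cluster $\tau$ at depth $\ell$ has $w(\tau)+|\tau|=\mu(\ell)$. If $\ell<L$, it
also has $w(\tau)+c(\tau)=k(\ell+2)$. The second alternative in (iii) holds exactly
when $\ell<j$. So (iii) says that $m\ge\mu(\ell)$ for $j\le\ell\le L$, which is
equivalent to $m\ge\mu(j)$.
\end{proof}

Thus fewer than $2k$ products with $A^\top$ are of no help. After that, every $k$
further products halve the term $N/2^j$, until the leaves are reached.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(m,n)$ be sufficient with $m\ge n$, and let $j$ be as in
Corollary~\ref{cor:trade}. If $j=0$, then $m\ge N$. Otherwise $n\ge k(j+1)$ and
$m\ge\mu(j)$, so $m+n\ge(2j+1)k+N/2^j$. These values are attained by reading all
columns and by Algorithm~\ref{alg}, respectively. The symmetric count and the
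claim about success probability follow from Theorem~\ref{thm:tree}. Finally,
increasing $j$ by one changes $(2j+1)k+N/2^j$ by $2k-N/2^{j+1}$. If
$b\in\{k,2k\}$, the minimum is therefore attained at $N/2^j=2k$. Its value
$2k\log_2(N/k)+k$ is less than $N$ when $N\ge8k$.
\end{proof}

\subsection{Choosing between $A$ and $A^\top$ adaptively}

Definition~\ref{def:qc} fixes $m$ and $n$ in advance. One could instead fix only
their sum and let the answers determine the split. This makes no difference for
symmetric matrices. For general dyadic HODLR matrices it saves at most $k$
products, and it saves none if $b\ge3k$.

\begin{proposition}\label{prop:split}
In the dyadic case, suppose that an algorithm with at most $q$ products in total
recovers each $A\in\cH$ with positive probability. Then $q\ge\QC(\cH)-k$. If
$b\ge3k$, then $q\ge\QC(\cH)$.
\end{proposition}

\begin{proof}
Fix a path $\tau_0\supset\dots\supset\tau_{L-1}=\tau$ from the root, and let
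$\alpha,\beta$ be the two leaves in $\tau$. For $1\le\ell<L$, choose a set $S_\ell$
of $k$ indices from a single leaf in $\tau_{\ell-1}\setminus\tau_\ell$, and let
$S=\bigcup_\ell S_\ell$. Let $\cM$ be the analytic manifold of matrices supported
on
\[
(\tau\times\tau)\ \cup\ \bigcup_{\ell=1}^{L-1}
\big[(S_\ell\times\tau_{\ell-1})\cup(\tau_{\ell-1}\times S_\ell)\big]
\]
for which $A(\alpha,\beta)$ and $A(\beta,\alpha)$ have rank exactly $k$. Each
$S_\ell$ meets at most one of any two siblings. It follows that every other sibling
block is supported on the rows, or on the columns, of a single $S_\ell$. Hence
$\cM\subset\cH$.

A matrix $uv^\top$ is tangent to the rank-$k$ manifold at $B$ if $u\in\col B$ or
$v\in\row B$. So $T_A\cM$ contains $uv^\top$ for all $u\in\mathcal R$ and
$v\in\mathcal C$, for each of the following pairs of subspaces:
\[
\begin{array}{lll}
\mathcal R&\mathcal C&\text{dimensions}\\ \hline
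\R^{S\cup\alpha}\oplus\col A(\beta,\alpha)&\R^{S\cup\alpha}\oplus\row A(\alpha,\beta)
&\mu(L),\ \mu(L)\\
\R^{S}\oplus\col A(\alpha,\beta)\oplus\col A(\beta,\alpha)&\R^{S\cup\tau}
&k(L+1),\ \mu(L-1)\\
\R^{S_1\cup\dots\cup S_{\ell+1}}&\R^{S_1\cup\dots\cup S_\ell\cup\tau_\ell}
&k(\ell+1),\ \mu(\ell)
\end{array}
\]
In the last line, $0\le\ell\le L-2$. If $\dim\mathcal R>n$ and $\dim\mathcal C>m$
in some line, then the matrix $E$ required by Lemma~\ref{lem:tangent} exists for
$(m,n)$. It then also exists for $(n,m)$, since $\cM$ is closed under
transposition.

By that lemma, there must be a pair with $m\ge n$ and $m+n\le q$ for which no line
has this property. The first line forces $m\ge\mu(L)$. Let $j$ be least with
$m\ge\mu(j)$. If $j=0$, then $q\ge N\ge\QC(\cH)$. If $j=L$, the second line forces
$n\ge k(L+1)$, so again $q\ge\QC(\cH)$. Otherwise the third line with $\ell=j-1$
forces $n\ge kj$, and $q\ge2kj+N/2^j\ge\QC(\cH)-k$. In this last case, $b\ge3k$
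implies $2kj+N/2^j\ge(2j+3)k+N/2^{j+1}\ge\QC(\cH)$.
\end{proof}

\subsection{Asymptotic complexity}

In Algorithm~\ref{alg}, keep the blocks in factored form. At depth $\ell$, the
products with $\widehat A$ and $\widehat A^\top$ take $\mathcal O(Nk^2\ell)$
operations, and the remaining work takes $\mathcal O(Nk^2)$. Step~3 takes
$\mathcal O(Nkjs+Ns^2)$. An optimal stopping depth has $s\le\max\{b,4k\}$, so the
total is $\mathcal O(Nk^2L^2+Nb^2)$. For $b=\mathcal O(k)$, this matches the
arithmetic cost of ordinary peeling and is smaller by a factor of $\log N$ than
the bound given in~\cite{HT} for generic HODLR matrices.

\section{Recovery under strong admissibility}\label{sec:strong}

For operators on a $d$-dimensional domain, one usually compresses only the
interactions between boxes that do not touch. Bisect a cube $L$ times in every
direction, and label the boxes at depth $\ell$ by $z\in\{0,\dots,2^\ell-1\}^d$. Each
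box at depth $L$ holds $b\ge k$ indices, so $N=2^{dL}b$. Two boxes at the same depth
are \emph{neighbors} if $\|z-z'\|_\infty\le1$. They are \emph{admissible} if they
are not neighbors but their parents are. Let $\cH_d$ be the family of matrices
whose admissible blocks have rank at most $k$.

For each of $A$ and $A^\top$, Lin, Lu, and Ying~\cite{LLY} use $8^d$ test matrices
per level, and Levitt and Martinsson~\cite{LMcol} use $6^d$. Sharing $G$ among the
levels of the latter scheme gives the optimal constant.

\begin{theorem}\label{thm:strong}
There is a constant $C_d$, depending only on $d$, such that
\[
2(6^d-3^d)kL-C_dk\ \le\ \QC(\cH_d)\ \le\ 2(6^d-3^d)kL+2k+3^db .
\]
\end{theorem}

\begin{proof}
Let $G$ be an $N\times k$ Gaussian matrix. For a color $c\in(\mathbb Z/6)^d$, let
$\Pi_{\ell,c}$ project onto the boxes at depth $\ell$ with $z\equiv c\pmod 6$. For
each $a\in\{0,1,2\}^d$,
\[
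\sum_{e\in\{0,1\}^d}\Pi_{\ell,\,2a+e}=\sum_{c\,\equiv\, a\ (\mathrm{mod}\ 3)}\Pi_{\ell-1,\,c},
\]
because both sides project onto the boxes at depth $\ell-1$ with
$z\equiv a\pmod3$. The left-hand sides split the colors into $3^d$ groups. If all
the products $A\Pi_{\ell-1,c}G$ are known, then one product in each group follows
from the others by subtraction. Starting from $AG$, we thus obtain every
$A\Pi_{\ell,c}G$ from $k+(6^d-3^d)kL$ queries. We do the same for $A^\top$.

Suppose that the admissible blocks at depths less than $\ell$ have been subtracted.
The rows of a box $\alpha$ at depth $\ell$ are then supported on the children of
the neighbors of its parent. These boxes lie in a $6\times\dots\times6$ window and
so have distinct colors. We can therefore read off $A(\alpha,\beta)G_\beta$, and
likewise $G_\alpha^\top A(\alpha,\beta)$, for every admissible pair at depth $\ell$.
Lemma~\ref{lem:nys} recovers these blocks. In the end only the blocks between
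neighboring leaves remain. They are read off from $3^db$ products, by placing
$b\times b$ identity matrices on the leaves in each residue class modulo~3.

For the lower bound, there are $(3\cdot2^\ell-2)^d$ ordered pairs of neighbors at
depth $\ell$. The number of ordered admissible pairs at depth $\ell\ge1$ is
therefore
\[
4^d(3\cdot2^{\ell-1}-2)^d-(3\cdot2^\ell-2)^d
=2^{d\ell}\big(6^d-3^d+\mathcal O_d(2^{-\ell})\big).
\]
Each of these blocks can vary independently over the manifold of rank-$k$ matrices,
which has dimension $2kN2^{-d\ell}-k^2$. Since $k2^{dL}\le N$, the dimensions add up
to $2(6^d-3^d)kLN+\mathcal O_d(kN)$. Now apply Corollary~\ref{cor:lower}(c).
\end{proof}

\section{Numerically rank-$k$ matrices and inexact products}\label{sec:robust}

We return to the dyadic tree and let $A$ be arbitrary. Let $A_0\in\cH$ be obtained
by truncating the SVD of each sibling block. It is a nearest point of $\cH$ in the
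Frobenius norm, and we write $\opt=\|A-A_0\|_F$. We also allow each of $AX$ and
$A^\top Y$ to be returned with an arbitrary error of spectral norm at most $\nu$.

The errors inherited from coarse levels now depend on $G$. The analysis
in~\cite{Chen}, which draws independent inputs at each level, is therefore not
available. We use norms in which the propagation of these errors can be bounded
deterministically.

Let $G$ have $r=k+p\le s$ columns, where $p\ge0$, and let $F$ have $s-r$ columns.
Algorithm~\ref{alg} then makes $(2j+1)r+s$ queries. In this section, blocks and the
samples \eqref{eq:samples} are padded with zeros to size $N\times N$ and
$N\times r$. Let $D_\sigma$ project onto a cluster $\sigma$. Let $\Theta$ consist
of $I_N$ and all matrices $D_\sigma\Pi G$, where $\sigma$ is a cluster and $\Pi$ is
one of $I$, $\Pi_\ell$, $I-\Pi_\ell$ with $\ell\le j$. Define
\[
\|Z\|_\Theta=\max_{T\in\Theta}\|T^\top Z\|_2,\qquad
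\tn{\Delta}=\max_{T,T'\in\Theta}\|T^\top\Delta T'\|_2 .
\]
Both norms dominate the spectral norm. Since any two clusters are nested or
disjoint, we have
\begin{equation}\label{eq:norms}
\|D_\sigma Z\|_\Theta\le\|Z\|_\Theta,\qquad
\|\Delta\Pi G\|_\Theta\le\tn{\Delta},\qquad
\tn{Z_1Z_2^\top}\le\|Z_1\|_\Theta\|Z_2\|_\Theta .
\end{equation}
For a failure probability $\delta\in(0,1)$, set
\[
\Lambda=\ln(16N/\delta),\qquad
\rho=\big(2\sqrt r+\sqrt{6\Lambda}\big)\frac{e\sqrt r}{p+1}\,e^{\Lambda/(p+1)}\ \ge1 .
\]
We make two changes to the decoding. In step~2, the $(\alpha,\beta)$ block is taken
to be $MW^\top$, where $M$ solves the semidefinite program
\begin{equation}\label{eq:sdp}
\min\big\{\|P-MG^\top P\|_\Theta:\ M\in\R^{N\times r},\ M=D_\alpha M,\
\|M\|_\Theta\le\rho\big\}.
\end{equation}
After step~3, the result is replaced by a nearest matrix $\widetilde A\in\cH$.
Neither change requires knowledge of $\opt$ or $\nu$.

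\begin{theorem}\label{thm:robust}
There is an absolute constant $C$ such that, with probability at least $1-\delta$,
\[
\|A-\widetilde A\|_F\le C\,(N/\delta)^5\,(6\rho^2)^j\,(\opt+\nu).
\]
\end{theorem}

\begin{proof}
\textbf{A good event.} An $r\times k$ Gaussian matrix $\Gamma$ satisfies, for
$t>0$,
\[
\mathbb P\big(\|\Gamma\|_2>\sqrt r+\sqrt k+t\big)\le e^{-t^2/2},\qquad
\mathbb P\Big(\|\Gamma^\dagger\|_2>\frac{e\sqrt r}{p+1}\,t\Big)\le t^{-(p+1)}.
\]
See \cite[Props.~10.1, 10.3, and A.3]{HMT}. The second bound is stated there for
$k\ge2$. For $k=1$ it follows from
$\mathbb P(\|\Gamma\|_2\le x)\le(ex^2/r)^{r/2}$.

Write each sibling block of $A_0$ at depth at most $j$ as $B=U\Sigma V^\top$, where
$U$ and $V$ have $k$ orthonormal columns supported on $\alpha$ and $\beta$. Set
\[
M_0=U(G^\top U)^\dagger,\qquad K=V(G^\top V)^\dagger .
\]
Almost surely $M_0G^\top B=B=BGK^\top$. For a coordinate projector $D$, we can write
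$DU=U'J$, where $U'$ has $k$ orthonormal columns and $\|J\|_2\le1$. So
$\|G^\top DU\|_2$ is at most the norm of the Gaussian matrix $G^\top U'$. There are
at most $4N$ bases $U,V$ and at most $4N^2$ projectors $D_\sigma\Pi$. Apply the
first tail bound with $t=\sqrt{6\Lambda}$ and the second with $t=e^\Lambda$. With
probability at least $1-\delta/2$, all blocks satisfy
\[
\|M_0\|_\Theta\le\rho,\qquad\|K\|_\Theta\le\rho .
\]
Markov's inequality for $\|\Omega\|_F^2$ and the second tail bound for square
matrices show that, with probability at least $1-\delta/2$,
\[
\|\Omega\|_2\le\gamma:=2N/\sqrt\delta,\qquad
\|\Omega_\tau^{-1}\|_2\le4eN^{3/2}/\delta\quad\text{for all $\tau$ at depth $j$}.
\]
We assume from now on that both events occur.

\medskip\noindent\textbf{Errors in the samples.}
Let $e_\ell$ be the largest value of $\tn{B-MW^\top}$ over the blocks at depth
$\ell$. Put $\eta_0=\gamma^2(\opt+\nu)$ and $\eta_\ell=\eta_{\ell-1}+e_\ell$. The
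computed value of $A\Pi G$ differs from $A_0\Pi G$ by at most
$\gamma\,\opt+2\nu$ in the spectral norm, and so by at most $\eta_0$ in
$\|\cdot\|_\Theta$. For a block $B$ in position $(\alpha,\beta)$ at depth $\ell$,
\[
D_\alpha(A_0-\widehat A)\Pi^\beta G=BG+\sum_{i<\ell}D_\alpha\Delta_i\Pi^\beta G,
\]
where $\Delta_i$ is the error in the unique block at depth $i$ whose rows include
$\alpha$. The same reasoning applies to the transpose. By \eqref{eq:norms},
\[
P=BG+E_1,\qquad W=B^\top G+E_2,\qquad
\|E_1\|_\Theta,\ \|E_2\|_\Theta\le\eta_{\ell-1}.
\]

\medskip\noindent\textbf{The error in one block.}
Since $G\in\Theta$, every feasible $M$ in \eqref{eq:sdp} satisfies
$\|(I-MG^\top)Z\|_\Theta\le(1+\rho)\|Z\|_\Theta$ for all $Z$. The matrix $M_0$ is
feasible, and $(I-M_0G^\top)P=(I-M_0G^\top)E_1$. Hence the minimum in
\eqref{eq:sdp} is at most $(1+\rho)\eta_{\ell-1}$, and a minimizer $M$ satisfies
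\[
\|(I-MG^\top)BG\|_\Theta\le2(1+\rho)\eta_{\ell-1}.
\]
Because $B=BGK^\top$, we have
\[
B-MW^\top=\big[(I-MG^\top)BG\big]K^\top-ME_2^\top .
\]
By \eqref{eq:norms}, $e_\ell\le(2\rho^2+3\rho)\eta_{\ell-1}\le5\rho^2\eta_{\ell-1}$.
It follows that $\eta_j\le(6\rho^2)^j\eta_0$.

\medskip\noindent\textbf{The total error.}
The blocks at one depth occupy disjoint rows and disjoint columns. So the errors
from step~2 together have spectral norm at most $e_1+\dots+e_j\le\eta_j$. Each
diagonal block in step~3 then has error at most
$(\gamma\eta_j+\gamma\,\opt+\nu)\|\Omega_\tau^{-1}\|_2\le8e\gamma\eta_jN^{3/2}/\delta$.
The matrix $A_1$ assembled in steps 2 and 3 thus satisfies
\[
\|A_0-A_1\|_F\le\sqrt N\big(1+8e\gamma N^{3/2}/\delta\big)\eta_j .
\]
Finally, $\|A_1-\widetilde A\|_F\le\|A_1-A_0\|_F$, so
$\|A-\widetilde A\|_F\le\opt+2\|A_0-A_1\|_F$. Substituting $\gamma$ and the bound on
$\eta_j$ proves the theorem.
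\end{proof}

\begin{description}
\item[No oversampling.] With $p=0$ and an optimal $j$, the error is at most
$(N/\delta)^{\mathcal O(\log N)}(\opt+\nu)$. (If $\QC(\cH)=N$, one reads $A$
directly instead.) Any finite approximation factor forces exact recovery when
$\opt=\nu=0$. So $\QC(\cH)$ is also exactly the least $m+n$ for which a finite
factor can be guaranteed with probability $1-\delta$.
\item[Slight oversampling.] Let $0<\varepsilon\le1/2$, $k\ge\Lambda/\varepsilon$,
and $L\ge2$. Take $p=\lfloor\varepsilon k\rfloor$ and $j=L-1$. Then
$\rho\le38/\varepsilon$, and at most $2(1+\varepsilon)kL+2b$ products give the
factor $(N/\delta)^{\mathcal O(\log(1/\varepsilon))}$, which is polynomial in $N$.
\end{description}

These factors are much larger than those in~\cite{Chen}, which are obtained with
more products. They are worst-case bounds, and we have not tested the method
numerically.

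\section{Conclusion}

For HODLR matrices on any cluster tree, an unconstrained submatrix is the only
obstacle to recovery. Peeling with one shared Gaussian matrix succeeds whenever
that obstacle is absent. This gives the exact query complexity, the exact trade-off
between $A$ and $A^\top$, and, by the same reuse of inputs, the leading constant
under strong admissibility. Three questions remain. We do not know whether an
adaptive split between $A$ and $A^\top$ can save any of the $k$ products left open
by Proposition~\ref{prop:split} when $b<3k$. The exact count is open when the rank
bound varies from block to block. It is also open whether a polynomial
approximation factor is possible with exactly $\QC(\cH)$ products.

\end{document}
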